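# A Short Convergence Proof of Distributed Event-Triggered Stochastic Gradient-Tracking for Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**SUMMARY** This paper gives a short, self-contained proof of the convergence theorem of Ishikawa, Hayashi, and Takai for event-triggered stochastic gradient-tracking. The $n$ local costs are smooth and their sum is bounded below. The gradient samples are independent and unbiased with bounded variance, and the weight matrix is doubly stochastic with contraction factor $\lambda<1$. We measure whole trajectories in one mean-square norm and eliminate the tracking variable exactly, which reduces the analysis to linear inequalities between scalars. The proof covers every step size and trigger threshold allowed by the original theorem. One correction is unavoidable: the printed bound has a factor $\lambda$ in its leading term, and it can fail when $\lambda<1/(4n)$. We prove the bound with $1/(2n)$ in place of that factor, which gives the printed inequality whenever $\lambda\ge 1/(2n)$.

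***key words:*** *gradient-tracking, event-triggered communication, nonconvex optimization, small-gain argument*

## 1. Introduction

In distributed optimization, networked agents minimize the average of their private costs by exchanging messages with neighbors. Gradient-tracking methods do so by letting each agent estimate the average gradient [1], [2]. Pu and Nedić analyzed a stochastic version for strongly convex costs [3], and Xin et al. treated nonconvex costs [4]. Ishikawa et al. introduced an event-triggered version, in which a variable is transmitted only after it has moved far enough [5]. For a small constant step size $\alpha$ and square-summable thresholds, their main theorem asserts that

$$
\lim_{K\to\infty}G_K\le 2\lambda\ell\nu_a^2\alpha+\frac{9126\lambda^2\ell^2\nu_a^2}{(1-\lambda^2)^3}\alpha^2,
\qquad
G_K=\frac1{nK}\sum_{i=1}^n\sum_{k=0}^{K-1}\mathbb E\|\nabla F(x_k^i)\|^2. \tag{1}
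$$

Here $\ell$ is the smoothness constant and $\nu_a^2$ is the average noise variance. The existence of the limit is not shown in [5], so we read it as an upper limit, as in [4].

The proof in [5] uses five lemmas, three of which are referred to arguments in [4]. It derives coupled recursions for the consensus and tracking errors, bounds the spectral radius of their coefficient matrix, inverts the system, and carries fifteen constants. Other nonconvex analyses treat time-triggered methods. For symmetric weights, Koloskova et al. unrolled the errors over windows [6], and Alghunaim and Yuan used a change of coordinates [7]. Multi-step arguments for the push-pull method appear in [8], [9]. Song et al. combined windows with a Lyapunov function to handle time-varying networks [10].

Our proof has two lemmas and never estimates the tracking error. It needs no matrix recursion, Lyapunov function, window, or eigendecomposition. We write the consensus error as a linear filter of the gradients and trigger errors, and apply the triangle inequality in a norm on trajectories.

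The ingredients have precedents. Closing a loop of inequalities between trajectory norms is the small-gain method, which Nedić et al. applied to deterministic, strongly convex gradient-tracking [2], [11]. The closest work is that of Alghunaim et al. [12], on strongly convex, time-triggered problems. They represent the consensus error as a convolution and control the noise through the squared coefficients. The first term of our identity (11) is their convolution up to one mixing step. The descent step follows Ghadimi and Lan [13]. Our contribution is to combine these ideas in one norm, where the nonconvex, event-triggered theorem takes only a few estimates.

Inequality (1) cannot be proved in full as printed, because it is false for small $\lambda$. The factor $\lambda$ in its first term is absent from [5, Eq. (22)] and first appears in the constant $C_{12}^*$ after [5, Eq. (23)]. The calculation in [5] thus leads to $2\ell\nu_a^2\alpha$. Under the hypotheses of [5], we obtain $\ell\nu_a^2\alpha/n$ for this term, together with a smaller second term than in (1). This proves the corrected theorem for every $\lambda<1$, and (1) itself for $\lambda\ge1/(2n)$.

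Section 2 states the assumptions and the algorithm, and Section 3 contains the proof. Section 4 gives the counterexample to (1), and Section 5 concludes.

## 2. Event-Triggered Stochastic Gradient-Tracking Method

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\otimes$ for the Kronecker product, and $\mathbf 1$ for the all-ones vector in $\mathbb R^n$. The agents $i=1,\dots,n$ seek a critical point of

$$
F(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad x\in\mathbb R^p .
$$

**Assumption 1:** Each $\nabla f_i$ is $\ell$-Lipschitz, and $F^*=\inf F>-\infty$.

**Assumption 2:** The weight matrix $\underline W=[w_{ij}]$ of the directed communication graph is doubly stochastic, and $\lambda=\|\underline W-\frac1n\mathbf 1\mathbf 1^{\mathsf T}\|<1$.

The conditions $F^*>-\infty$ and $\lambda<1$ are both used in [5], and the step-size condition there forces the second.

At iteration $k$, agent $i$ draws a sample $\xi_k^i$ and evaluates a Borel function $g_k^i=g_i(x_k^i,\xi_k^i)$. Let $\mathcal F_k$ be the $\sigma$-algebra generated by the samples drawn before iteration $k$.

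**Assumption 3:** The samples $\xi_k^i$ are mutually independent, and

$$
\mathbb E[g_k^i\mid\mathcal F_k]=\nabla f_i(x_k^i),\qquad
\mathbb E[\|g_k^i-\nabla f_i(x_k^i)\|^2\mid\mathcal F_k]\le\nu_i^2 .
$$

We set $\nu_a^2=\frac1n\sum_i\nu_i^2$ and $\sigma^2=\nu_a^2/n$.

**Algorithm 1** (from [5]). Start from a common point $x_0^i=\bar x_0$, with $y_0^i=g_{-1}^i=0$. The initial point, the initial messages $\tilde v_0^i,\tilde u_0^i$, and the thresholds $E_v^i(k),E_u^i(k)\ge0$ are deterministic. For $k\ge0$, agent $i$ computes

$$
\begin{aligned}
v_{k+1}^i&=y_k^i+g_k^i-g_{k-1}^i, &
y_{k+1}^i&=v_{k+1}^i+\sum_jw_{ij}(\tilde v_{k+1}^j-\tilde v_{k+1}^i),\\
u_{k+1}^i&=x_k^i-\alpha y_{k+1}^i, &
x_{k+1}^i&=u_{k+1}^i+\sum_jw_{ij}(\tilde u_{k+1}^j-\tilde u_{k+1}^i).
\end{aligned}
$$

A tilde marks the most recently transmitted value. That is, $\tilde v_{k+1}^i=v_{k+1}^i$ if $\|v_{k+1}^i-\tilde v_k^i\|\ge E_v^i(k+1)$, and $\tilde v_{k+1}^i=\tilde v_k^i$ otherwise. The same rule with $E_u^i$ defines $\tilde u_{k+1}^i$.

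## 3. Convergence Analysis

A symbol without an agent index denotes the stacked vector in $\mathbb R^{np}$, and a bar denotes the average over agents. Let $h_k$ stack the exact gradients $\nabla f_i(x_k^i)$, and let $\varepsilon_k=g_k-h_k$. Put

$$
W=\underline W\otimes I_p,\qquad J=\tfrac1n\mathbf 1\mathbf 1^{\mathsf T}\otimes I_p,\qquad A=W-J,\qquad L=W-I .
$$

Then $\|A\|=\lambda$, $\|L\|\le2$, $JL=0$, and $(I-J)W=A=A(I-J)$.

The trigger errors are $e_k^v=\tilde v_k-v_k$ and $e_k^u=\tilde u_k-u_k$ for $k\ge1$, with $e_0^v=e_0^u=0$. By the trigger rule, $\|e_k^v\|\le E_k^v:=(\sum_iE_v^i(k)^2)^{1/2}$, and likewise $\|e_k^u\|\le E_k^u$. Algorithm 1 becomes

$$
y_{k+1}=W(y_k+g_k-g_{k-1})+Le_{k+1}^v,\qquad
x_{k+1}=W(x_k-\alpha y_{k+1})+Le_{k+1}^u. \tag{2}
$$

Averaging the first equation gives $\bar y_{k+1}=\bar g_k$ by induction, so the second gives

$$
\bar x_{k+1}=\bar x_k-\alpha\bar g_k. \tag{3}
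$$

By induction, $x_k$ is $\mathcal F_k$-measurable and all the vectors above are square integrable. Assumption 3 yields

$$
\mathbb E[\varepsilon_k\mid\mathcal F_k]=0,\qquad
\mathbb E\|\varepsilon_k\|^2\le n\nu_a^2,\qquad
\mathbb E\|\bar\varepsilon_k\|^2\le\sigma^2. \tag{4}
$$

Fix $K\ge1$. For square-integrable random sequences $s=(s_0,\dots,s_{K-1})$ in $\mathbb R^{np}$, define

$$
\langle s,t\rangle_K=\frac1{nK}\sum_{k=0}^{K-1}\mathbb E\langle s_k,t_k\rangle,\qquad \|s\|_K=\langle s,s\rangle_K^{1/2}.
$$

Matrices act on sequences term by term. In particular, $\|Js\|_K^2=\frac1K\sum_{k<K}\mathbb E\|\bar s_k\|^2$.

Let $z=(I-J)x$ be the consensus error. The two unknowns of the proof are

$$
X=\ell\|z\|_K,\qquad H=\|Jh\|_K .
$$

The first lemma compares the method with centralized stochastic gradient descent, whose bound in [13] is the quantity $B_K^2$ below.

**Lemma 1:** Under Assumptions 1–3, if $0<\alpha\ell\le1/2$, then

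$$
\sqrt{G_K}\le H+2X,\qquad H\le B_K+\tfrac43X, \tag{5}
$$

where

$$
B_K^2=\frac1{2-\alpha\ell}\left(\frac{2(F(\bar x_0)-F^*)}{\alpha K}+\alpha\ell\sigma^2\right).
$$

*Proof:* Let $d_k=\mathbf 1\otimes\nabla F(\bar x_k)$, and let $q_k$ stack the vectors $\nabla F(x_k^i)$, so that $G_K=\|q\|_K^2$. By the Lipschitz condition,

$$
\|\nabla F(x_k^i)-\nabla F(\bar x_k)\|\le\ell\|z_k^i\|,\qquad
\|\nabla F(\bar x_k)-\bar h_k\|\le\frac\ell n\sum_i\|z_k^i\|\le\frac{\ell\|z_k\|}{\sqrt n}.
$$

Hence $\|q-d\|_K\le X$ and $\|d-Jh\|_K\le X$, which gives the first inequality.

Smoothness of $F$, together with (3) and (4), gives

$$
\mathbb EF(\bar x_{k+1})\le\mathbb EF(\bar x_k)-\alpha\mathbb E\langle\nabla F(\bar x_k),\bar h_k\rangle+\frac{\alpha^2\ell}2\left(\mathbb E\|\bar h_k\|^2+\sigma^2\right).
$$

Sum over $k<K$ and divide by $\alpha K$. With the Cauchy–Schwarz inequality on the left, we get

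$$
H^2-XH\le\langle d,Jh\rangle_K\le\frac{F(\bar x_0)-F^*}{\alpha K}+\frac{\alpha\ell}2(H^2+\sigma^2). \tag{6}
$$

Since $2-\alpha\ell\ge3/2$, it follows that $H^2\le\frac43XH+B_K^2$. If $H>B_K$, dividing by $H$ gives the second inequality. Otherwise it is immediate. □

The second lemma bounds $X$ in terms of $H$. Define

$$
\gamma=\frac{\alpha\ell\lambda^2}{(1-\lambda)^2},\qquad
\tau_K=\frac{\gamma\|h_0\|}{\sqrt{nK}}+\frac{2\alpha\ell\lambda}{(1-\lambda)^2}\delta_K^v+\frac{2\ell}{1-\lambda}\delta_K^u, \tag{7}
$$

where $\delta_K^v=\big(\frac1{nK}\sum_{k=1}^{K-1}(E_k^v)^2\big)^{1/2}$ and $\delta_K^u$ is defined in the same way.

**Lemma 2:** Under Assumptions 1–3, for every $\alpha>0$,

$$
X\le\gamma\left(2X+\alpha\ell(H+\sigma)+2\nu_a\sqrt{1-\lambda}\right)+\tau_K. \tag{8}
$$

*Proof:* Let $S$ be the delay operator, with $(Ss)_0=0$ and $(Ss)_k=s_{k-1}$. It commutes with matrices and has norm at most $1$ with respect to $\|\cdot\|_K$. Therefore

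$$
R=(I-AS)^{-1}=\sum_{j\ge0}(AS)^j,\qquad\|R\|\le\frac1{1-\lambda}, \tag{9}
$$

and $A$, $S$, and $R$ commute. Multiply (2) by $I-J$ and put $\hat y=(I-J)y$. Since $z_0=\hat y_0=g_{-1}=0$, we obtain

$$
(I-AS)\hat y=AS(I-S)g+Le^v,\qquad (I-AS)z=-\alpha A\hat y+Le^u. \tag{10}
$$

Eliminating $\hat y$ gives

$$
z=-\alpha A^2SR^2(I-S)(h+\varepsilon)-\alpha AR^2Le^v+RLe^u. \tag{11}
$$

The triangle inequality and (9) now give

$$
X\le\gamma\|(I-S)h\|_K+2\gamma(1-\lambda)\|R\varepsilon\|_K+\frac{2\alpha\ell\lambda}{(1-\lambda)^2}\delta_K^v+\frac{2\ell}{1-\lambda}\delta_K^u. \tag{12}
$$

Two norms remain to be bounded.

The sequence $(I-S)h$ starts with $h_0$. For $k\ge1$, its terms satisfy $\|h_k-h_{k-1}\|\le\ell\|x_k-x_{k-1}\|$, and $x_k-x_{k-1}=z_k-z_{k-1}-\alpha Jg_{k-1}$ by (3). Since $\|Jg\|_K\le H+\sigma$ by (4),

$$
\|(I-S)h\|_K\le\frac{\|h_0\|}{\sqrt{nK}}+2X+\alpha\ell(H+\sigma). \tag{13}
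$$

The sequence $r=R\varepsilon$ satisfies $r_k=Ar_{k-1}+\varepsilon_k$ with $r_{-1}=0$. The two summands are orthogonal by (4), because $r_{k-1}$ is $\mathcal F_k$-measurable. Thus $\|r\|_K^2\le\lambda^2\|r\|_K^2+\nu_a^2$, and

$$
\|R\varepsilon\|_K\le\frac{\nu_a}{\sqrt{1-\lambda^2}}\le\frac{\nu_a}{\sqrt{1-\lambda}}. \tag{14}
$$

Inserting (13) and (14) into (12) proves (8). □

The gradient $h_k$ depends on past noise, and this produces the cross terms that a step-by-step analysis of the tracking error must estimate. They do not arise here. The triangle inequality in (12) holds whatever the correlation, and orthogonality is applied to the noise alone.

Solving (5) and (8) gives the main result.

**Theorem 1:** Let Assumptions 1–3 hold, and suppose that $0<\alpha\ell\le1/2$ and $\gamma\le1/8$. For all thresholds and all $K\ge1$,

$$
\sqrt{G_K}\le B_K+5\gamma\left(\alpha\ell(B_K+\sigma)+2\nu_a\sqrt{1-\lambda}\right)+5\tau_K. \tag{15}
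$$

If moreover $\delta_K^u\to0$ and $\delta_K^v\to0$, then

$$
\limsup_{K\to\infty}G_K\le\left(\sigma\sqrt{\frac{\alpha\ell}{2-\alpha\ell}}+\frac{16\lambda^2\ell\nu_a\alpha}{(1-\lambda)^{3/2}}\right)^2
\le\frac{\ell\nu_a^2}{n}\alpha+\frac{6144\lambda^4\ell^2\nu_a^2}{(1-\lambda^2)^3}\alpha^2. \tag{16}
$$

*Proof:* Insert $H\le B_K+\frac43X$ into (8). The coefficient of $X$ on the right is $\gamma(2+\frac43\alpha\ell)\le\frac13$, and $X$ is finite, so

$$
X\le\tfrac32\left[\gamma\left(\alpha\ell(B_K+\sigma)+2\nu_a\sqrt{1-\lambda}\right)+\tau_K\right].
$$

By (5), $\sqrt{G_K}\le B_K+\frac{10}3X$. This proves (15).

As $K\to\infty$, we have $\tau_K\to0$ and $B_K\to B:=\sigma\sqrt{\alpha\ell/(2-\alpha\ell)}\le\frac35\nu_a$. Also,

$$
\alpha\ell=\left(\alpha\ell+\sqrt{\alpha\ell\gamma}\right)(1-\lambda)\le\tfrac34\sqrt{1-\lambda}.
$$

Hence $\alpha\ell(B+\sigma)\le\frac65\nu_a\sqrt{1-\lambda}$, and (15) gives $\limsup\sqrt{G_K}\le B+16\gamma\nu_a\sqrt{1-\lambda}$. This is the first inequality in (16). The second follows from $(a+b)^2\le\frac32a^2+3b^2$, $B^2\le\frac23\alpha\ell\sigma^2$, and $1-\lambda^2\le2(1-\lambda)$. □

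We now specialize to the hypotheses of [5, Theorem 1].

**Corollary 1:** Let Assumptions 1–3 hold with $\ell\ge1$. Suppose that $(E_k^u)$ and $(E_k^v)$ are square summable and that

$$
0<\alpha\le\min\left\{\frac1{2\ell},\ \frac{\sqrt5(1-\lambda^2)^2}{192\lambda^2\ell^2}\right\},
$$

where the second entry is $+\infty$ if $\lambda=0$. Then

$$
\limsup_{K\to\infty}G_K\le2\max\left\{\lambda,\frac1{2n}\right\}\ell\nu_a^2\alpha+\frac{9126\lambda^2\ell^2\nu_a^2}{(1-\lambda^2)^3}\alpha^2 .
$$

*Proof:* We have $\gamma\le\sqrt5(1+\lambda)^2/192<1/8$ and $\delta_K^u,\delta_K^v\to0$, so (16) applies. □

The theorem in [5] also imposes two more bounds on $\alpha$ and a pointwise bound on $E_k^u$. None of them is needed.

The rate in [5, Eq. (24)] follows from (15). Take $\alpha=C/\sqrt K$ with $C>0$ fixed and $K$ large, and let $E_k^u,E_k^v=O(1/\sqrt k)$. Then $B_K^2=O(K^{-1/2})$, $\gamma^2=O(K^{-1})$, and $\tau_K^2=O(K^{-1}\log K)$. Hence $G_K=O(1/\sqrt K)$.

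Independence across agents was used only for the last bound in (4). Without it, (15) and (16) hold with $\sigma=\nu_a$ and with $\nu_a^2/n$ replaced by $\nu_a^2$. This still implies the corrected form of (1), with first term $2\ell\nu_a^2\alpha$.

## 4. Numerical Example

The following example, which is solved in closed form, shows that (1) needs correction. Let $p=1$, $f_i(x)=\ell x^2/2$, and $g_i(x,\xi)=\ell x+\xi$. Let the samples be independent and equal to $\pm\nu_a$ with probability $1/2$ each, where $\nu_a>0$.

For any doubly stochastic weights and any thresholds, (3) reads

$$
\bar x_{k+1}=(1-\alpha\ell)\bar x_k-\alpha\bar\xi_k .
$$

Thus $\mathbb E\bar x_{k+1}^2=(1-\alpha\ell)^2\mathbb E\bar x_k^2+\alpha^2\sigma^2$. For $0<\alpha\ell\le1/2$, this gives $\ell^2\mathbb E\bar x_k^2\to\alpha\ell\sigma^2/(2-\alpha\ell)$. Since $\frac1n\sum_i|\nabla F(x_k^i)|^2\ge\ell^2\bar x_k^2$,

$$
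\liminf_{K\to\infty}G_K\ge\frac{\alpha\ell\sigma^2}{2-\alpha\ell}>\frac{\ell\nu_a^2}{2n}\alpha. \tag{17}
$$

The right side of (1) is $2\lambda\ell\nu_a^2\alpha+O(\alpha^2)$. So for every weight matrix with $\lambda<1/(4n)$, this example violates (1) for all sufficiently small $\alpha$.

For instance, take $n=2$, $w_{11}=w_{22}=0.55$, and $w_{12}=w_{21}=0.45$, so that $\lambda=0.1$. Take $\ell=\nu_a=1$, $\alpha=10^{-4}$, and any thresholds allowed in [5]. All hypotheses of [5, Theorem 1] hold. The lower bound (17) exceeds $2.5\times10^{-5}$, while the right side of (1) is below $2.1\times10^{-5}$.

By (17), the leading term of the first bound in (16) cannot be improved. That bound equals $\ell\nu_a^2\alpha/(2n)+O(\alpha^{3/2})$, so it also gives (1) for all sufficiently small $\alpha$ whenever $\lambda>1/(4n)$.

## 5. Conclusion

We proved the convergence theorem of [5], with its leading term corrected, from one descent estimate and one identity for the consensus error. The proof covers all step sizes and thresholds admitted in [5]. Under those hypotheses, the printed inequality holds for $\lambda\ge1/(2n)$ and can fail for $\lambda<1/(4n)$. The elimination in (11) uses a fixed weight matrix, and we leave time-varying networks open.

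## References

[1] P. Di Lorenzo and G. Scutari, "NEXT: In-network nonconvex optimization," IEEE Trans. Signal Inf. Process. Netw., vol.2, no.2, pp.120–136, 2016.

[2] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," SIAM J. Optim., vol.27, no.4, pp.2597–2633, 2017.

[3] S. Pu and A. Nedić, "Distributed stochastic gradient tracking methods," Math. Program., vol.187, pp.409–457, 2021.

[4] R. Xin, U.A. Khan, and S. Kar, "An improved convergence analysis for decentralized online stochastic non-convex optimization," IEEE Trans. Signal Process., vol.69, pp.1842–1858, 2021.

[5] D. Ishikawa, N. Hayashi, and S. Takai, "Distributed event-triggered stochastic gradient-tracking for nonconvex optimization," IEICE Trans. Fundamentals, vol.E107-A, no.5, 2024. DOI: 10.1587/transfun.2023MAP0002.

[6] A. Koloskova, T. Lin, and S.U. Stich, "An improved analysis of gradient tracking for decentralized machine learning," arXiv:2202.03836, 2022.

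[7] S.A. Alghunaim and K. Yuan, "A unified and refined convergence analysis for non-convex decentralized learning," arXiv:2110.09993, 2021.

[8] L. Liang, G. Luo, and K. Yuan, "On the linear speedup of the push-pull method for decentralized optimization over digraphs," arXiv:2506.18075, 2025.

[9] R. You and S. Pu, "Stochastic push-pull for decentralized nonconvex optimization," preprint, 2025.

[10] Y. Song, K. Huang, and S. Pu, "Distributed stochastic gradient tracking over time-varying networks: Linear speedup for smooth nonconvex optimization," arXiv:2612.42328, 2026.

[11] A. Nedić, A. Olshevsky, W. Shi, and C.A. Uribe, "Geometrically convergent distributed optimization with uncoordinated step-sizes," arXiv:1609.05877, 2016.

[12] S.A. Alghunaim, H. Cai, and A.H. Sayed, "On the spectral dependence of decentralized stochastic gradient tracking," arXiv:2611.07958, 2026.

[13] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," SIAM J. Optim., vol.23, no.4, pp.2341–2368, 2013.
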